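# Closure and Tapering Determine the Cost of Group-Averaged Optimization in Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Group-PGD is stochastic gradient descent on a sum whose terms are all one least-squares function, seen through known group actions. We determine how much this structure helps an arbitrary randomized method. At condition number $\kappa$ and high accuracy $\varepsilon$, uniform sampling from a subset of a finite abelian group costs $\Theta(\sqrt{n\kappa}\log(1/\varepsilon))$ operator products for $n\le\kappa$, where $n$ is the size of the subset modulo its stabilizer. Tapering a window of rotations by a hyperbolic secant removes the dependence on its width. For wide windows and polynomially small $\varepsilon$, the cost becomes $\Theta(\sqrt\kappa\log^{3/2}(1/\varepsilon))$, and no other taper does better.

## 1. Introduction

Let a signal $x^\dagger\in\mathbb R^d$ be observed through
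$$b=Ax^\dagger+w,\qquad A\in\mathbb R^{m\times d},$$
and put $f(x)=\frac12\|Ax-b\|^2$. Suppose a finite group $G$ acts on $\mathbb R^d$ by orthogonal matrices $T_h$. Tang and Xu (2025) proposed the iteration
$$x_{k+1}=\mathcal P_{\mathcal K}\big[x_k-\eta T_h^{-1}\nabla f(T_hx_k)\big],\qquad h\sim P. \tag{Group-PGD}$$
Their distribution $P$ is uniform on a set $G_\star$, typically of small rotations, which need not be closed under composition. We take $\mathcal K=\mathbb R^d$ throughout. Assume
$$\|A\|^2\le L,\qquad H_P:=\mathbb E_{h\sim P}\,T_h^TA^TAT_h\succeq\mu I,\qquad L/\mu\le\kappa. \tag{1}$$
This is the form in which the convexity constant enters their proof. With $\eta=1/L$, the mean iterate converges to
$$x_P=\arg\min_xF_P(x),\qquad F_P(x):=\mathbb E_{h\sim P}f(T_hx).$$
Their theorem gives contraction towards $x^\dagger$ by $(1-1/\kappa)^{1/2}$ per step, up to an error floor.

A general sum of $n\le\kappa$ terms can be minimized with $O(\sqrt{n\kappa}\log(1/\varepsilon))$ gradients (Allen-Zhu, 2017; Lan and Zhou, 2018). Hannah et al. (2018) treat $n>\kappa$, and Jin et al. (2022) treat unequal weights. The corresponding lower bounds (Woodworth and Srebro, 2016; Lan and Zhou, 2018) choose the terms separately, so they do not cover $F_P$. For a single quadratic, Dereziński et al. (2026) and Shamir (2026) prove the randomized lower bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$. Tahmasebi and Weber (2026) approximate an average over a whole group by $O(\log|G|/\varepsilon^2)$ samples, but they count group samples rather than gradients.

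These results leave a gap of $\sqrt{|G_\star|}$. We therefore ask: **is $F_P$ cheaper to minimize than an unstructured sum, and how does the cost depend on $P$?** For uniform sampling, we show that only exact closure helps. For tapered sampling, we show that $x_P$ can be made analytic along the group orbit, in a strip that does not shrink with $\kappa$. This leads to a method that beats the finite-sum bounds, and we prove it optimal.

## 2. Softening the edges: the cost of a sampling window

A method is given $G,T,P,b,L,\mu$. It accesses $A$ only through adaptive products $x\mapsto Ax$ and $y\mapsto A^Ty$, and all other computation is free. Let $Q(P,\kappa,\varepsilon)$ be the least number of products with which a randomized method achieves
$$\|\hat x-x_P\|\le\varepsilon\|b\|/\sqrt L$$
with probability at least $2/3$, on every instance $(T,A,b)$ of any dimension satisfying (1). For noiseless data, $\|b\|/\sqrt L\le\|x^\dagger\|$. We write $\ell=\log(1/\varepsilon)$. Implied constants are absolute unless stated otherwise.

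Let $G=\langle g\rangle$ be cyclic and let $r\ge1$ be an integer. The *arc* of radius $r$ is $\{g^j:|j|\le r\}$, the set used by Tang and Xu. A *window of width $r$* is the law of $g^J$, where $J$ is a random integer with
$$\Pr(J=j)\ge\frac1{10r}\quad(|j|\le r),\qquad \mathbb EJ^2\le10r^2. \tag{2}$$
The uniform law on the arc is one example. Another is the *sech window*
$$\Pr(J=j)=p(j):=\frac{\operatorname{sech}(j/r)}{Z_r},\qquad Z_r=\sum_{j\in\mathbb Z}\operatorname{sech}(j/r)\in[\pi r-1,\pi r+1].$$

We use three tools. The first consists of two published results.

**Lemma 2.1.** *(a) (Trefethen and Weideman, 2014, Theorem 5.1.) Let $\psi$ be analytic on $|\operatorname{Im}\zeta|<r$ and tend to zero uniformly there as $|\zeta|\to\infty$. Suppose $\int|\psi|\le M$ on each horizontal line of the strip. Then for $q>0$,*
$$\Big|q\sum_{j\in\mathbb Z}\psi(qj)-\int_{\mathbb R}\psi\Big|\le\frac{2M}{e^{2\pi r/q}-1}.$$

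*(b) (Johnson and Zhang, 2013, Theorem 1.) Let the average of $n$ convex $L$-smooth functions be $(L/\kappa)$-strongly convex. An SVRG epoch of length $n$ with step $\sigma/L$, $\sigma<1/4$, uses $O(n)$ gradients. It multiplies the expected optimality gap by at most $(\kappa/(\sigma n)+2\sigma)/(1-2\sigma)$, provided this is less than one.*

The other two adapt known techniques, and we claim no novelty for them. We prove them in Section 3.4, in the exact forms needed. Lemma 2.2 combines accelerated coordinate descent (Allen-Zhu et al., 2016; Nesterov and Stich, 2017) with a dual proximal-point scheme (Frostig et al., 2015). Lemma 2.3 uses a hidden random orthogonal matrix, as do Dereziński et al. (2026) and Shamir (2026).

**Lemma 2.2.** *Let $B$ have row blocks $B_i$ with $\|B_i\|^2\le L_i$, and let $B^TB\succeq\mu I$. Put $\Sigma=\sum_i\sqrt{1+L_i/\mu}$. For $0<\delta<1$, the minimizer of $\|Bx-c\|$ can be found to within $\delta\|c\|/\sqrt\mu$, with probability at least $2/3$, using $O(\Sigma\log(2/\delta))$ products with single blocks or their transposes.*

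**Lemma 2.3.** *Fix $0<\gamma<1$, an integer $t\ge0$ and an invertible $Z_0\in\mathbb R^{n\times n}$. Let $D$ be sufficiently large, and pad $Z_0$ with zero rows to obtain $Z\in\mathbb R^{D\times n}$. Suppose that for every orthogonal $U\in\mathbb R^{D\times D}$, a randomized method makes at most $t$ products with $U$ or $U^T$ and finds $(I-\gamma U)^{-1}Z$ to Frobenius error $\tau$ with probability at least $2/3$. Then*
$$\tau>\tfrac14(1-\gamma)\,\gamma^{1+t/n}\,|\det Z_0|^{1/n}.$$

## 3. Main results

**Theorem 3.1 (Uniform sampling).** *Let $P$ be uniform on a nonempty subset $G_\star$ of a finite group $G$. Suppose the stabilizer $G_0=\{h:G_\star h=G_\star\}$ is normal, which is automatic if $G$ is abelian. Put $n=|G_\star|/|G_0|$. There is an absolute constant $C$ such that, for $\kappa\ge27$ and $\varepsilon\le(n\kappa)^{-C(1+n/\kappa)}$,*
$$Q(P,\kappa,\varepsilon)=\Theta\left(\frac{n\,\ell}{\log(1+\sqrt{n/\kappa})}\right).$$
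*In particular, $Q=\Theta(\sqrt{n\kappa}\,\ell)$ when $n\le\kappa$ and $\varepsilon\le\kappa^{-4C}$.*

The error floor of Tang and Xu vanishes when $AT_hx^\dagger=b$ for all $h\in G_\star$. In that case $x_P=x^\dagger$. Let $Q_0$ denote the complexity restricted to these instances.

**Theorem 3.2 (Exact recovery).** *Let $G$ be cyclic of order $N$, and let $P$ be uniform on an arc with $n=2r+1\le N/2$ elements. For $\kappa\ge72$ and $\varepsilon\le\kappa^{-2}$,*
$$Q_0(P,\kappa,\varepsilon)=\begin{cases}\Theta(\sqrt{n\kappa}\,\ell),&n\le\kappa/72,\\ \Theta(\sqrt\kappa\,\ell),&n>\kappa.\end{cases}$$

**Theorem 3.3 (Tapered sampling).** *Let $G$ be cyclic of order $N$. Let $\kappa\ge2400$, $\varepsilon\le\kappa^{-40}$ and $\nu=\min\{r,\ell\}$.*

*(a) The sech window of width $r$ has $Q=O(\sqrt{\nu\kappa}\,\ell+\nu\ell^2)$.*

*(b) If $N\ge26r$ and $\ell\le\kappa$, every window of width $r$ has $Q=\Omega(\sqrt{\nu\kappa}\,\ell)$.*

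*Thus the sech window is optimal up to a constant whenever $N\ge26r$ and $\ell\le\kappa^{1/3}$. If also $r\ge\ell$, its complexity is*
$$\Theta\big(\sqrt\kappa\,\log^{3/2}(1/\varepsilon)\big).$$

**Remark 1.** A proper arc has trivial stabilizer, so it is as expensive as an unstructured sum. Being nearly closed does not help. For $\kappa\ge|G|$, removing one element from the full group raises the high-accuracy cost by a factor of order $\sqrt{|G|}$.

**Remark 2.** Theorem 3.2 shows that the $O(\kappa\ell)$ guarantee of Group-PGD is optimal at $n\approx\kappa/72$. Enlarging the arc by a further constant factor, at the same $\kappa$, lowers the optimal cost to $\sqrt\kappa\,\ell$.

**Remark 3.** Tapering changes $x_P$, but preserves the following guarantees up to constants. By (2), the smallest eigenvalue $\mu_P$ of $H_P$ is at least one fifth of its value for the arc. Put $\delta_r=\max_{|j|\le r}\|T_g^jx^\dagger-x^\dagger\|$. Then $\|T_g^Jx^\dagger-x^\dagger\|\le(1+|J|/r)\delta_r$. Since $\mu_P\|x_P-x^\dagger\|^2\le2F_P(x^\dagger)$, every window satisfies
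$$\|x_P-x^\dagger\|\le(5\sqrt L\,\delta_r+\|w\|)/\sqrt{\mu_P}.$$
For $r\approx\kappa/2$ and $\varepsilon=\kappa^{-c}$ with $c$ a large constant, tapering lowers the cost from $\kappa\log\kappa$ to $\sqrt\kappa\log^{3/2}\kappa$.

In the lower bounds, $U$ is an unknown $D\times D$ orthogonal matrix, $\theta=1-\gamma$, and $\mathbb R^n$ is embedded in the first coordinates of $\mathbb R^D$. If $v=(I-\gamma U)x-\theta z$, then $\|v\|\le2\|x\|+\|z\|$ and $\theta\|x\|\le\|v\|+\theta\|z\|$. Hence
$$\|v\|^2\le5(\|x\|^2+\|z\|^2),\qquad \|v\|^2+\|z\|^2\ge\tfrac13\theta^2(\|x\|^2+\|z\|^2). \tag{3}$$
We also use $\log(1/\gamma)\le2\theta$ for $\theta\le1/2$.

### 3.1 The proof of Theorem 3.1

**Upper bound.** The function $F_P$ is $G_0$-invariant, so its unique minimizer is fixed by $G_0$. On the fixed subspace, $F_P$ is an average of $n$ terms.

For $n\le64\kappa$, apply Lemma 2.2 with $L_i=L/n$. For $n>64\kappa$, apply Lemma 2.1(b) with $\sigma=\sqrt{\kappa/n}$, following Hannah et al. (2018). Each epoch contracts the gap by at most $4\sigma\le(\kappa/n)^{1/6}$, and the initial gap is at most $\|b\|^2/2$. Strong convexity and Markov's inequality give the claim.

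**The hard instance.** An instance for $G/G_0$ lifts to $G$. We may therefore assume that $S=G_\star$ has $n$ elements and trivial stabilizer. Put $\lambda=27/\kappa\le1$, and define $\gamma\in(0,1)$ by $\theta^2/\gamma=n\lambda$.

The unknowns are functions $x:G\to\mathbb R^D$ and $z:G\to\mathbb R^S\cong\mathbb R^n$. The group acts on both by $(T_hx)(u)=x(uh)$. With $\mathbf 1$ the all-ones vector, define $A$ and $b$ by
$$\begin{aligned}2f={}&\|(I-U)x(\mathrm{id})-\theta z(\mathrm{id})\|^2+\lambda\sum_{u\in G}\big(\|x(u)-z(u)\|^2+\|z(u)\|^2\big)\\&+\|z(\mathrm{id})-\mathbf 1\|^2+\sum_{s\in S}\ \sum_{u\notin sS^{-1}}z_s(u)^2.\end{aligned}$$

Relative to $\|x\|^2+\|z\|^2$, the first term is at most $5$ and the second lies between $\lambda/3$ and $3\lambda$. The quadratic parts of the last two terms total at most $1$, because $\mathrm{id}\in sS^{-1}$. So (1) holds with $L=9$ and $\mu=\lambda/3$. Also $\|b\|=\sqrt n$, and each product with $A$ or $A^T$ needs one product with $U$ or $U^T$.

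**Its minimizer.** The averaged objective separates over $u\in G$. Put $\Delta(s,u)=|uS^{-1}\setminus sS^{-1}|$. For $u\in S$, abbreviate $x=x(u)$ and $z=z(u)$. The contribution of $u$ to $2nF_P$ is
$$\|(I-U)x-\theta z\|^2+\frac{\theta^2}\gamma\|x-z\|^2+n\lambda\|z\|^2+\|z-\mathbf 1\|^2+\sum_s\Delta(s,u)z_s^2.$$
Expanding with $U^TU=I$ shows that the first two terms equal
$$\gamma^{-1}\|(I-\gamma U)x-\theta z\|^2+\theta^2\|z\|^2.$$
Put $\alpha=1+\theta^2+n\lambda$. For $u\in S$, the minimizer therefore satisfies
$$x(u)=\theta(I-\gamma U)^{-1}z(u),\qquad z_s(u)=K_{su}:=\frac1{\alpha+\Delta(s,u)}.$$

**Invertibility of $K$.** The number $\Delta(s,u)$ is half the squared distance between the indicator vectors of $sS^{-1}$ and $uS^{-1}$. Thus $(e^{-\sigma\Delta(s,u)})_{s,u\in S}$ is a Gaussian kernel matrix, and is positive semidefinite for every $\sigma\ge0$.

Moreover, $\Delta(s,u)=0$ means $Su^{-1}s=S$, which forces $s=u$ because the stabilizer is trivial. So for $\sigma\ge\log(2n)$, diagonal dominance bounds the kernel matrix below by $I/2$. Consequently
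$$K=\int_0^\infty e^{-\alpha\sigma}\big(e^{-\sigma\Delta(s,u)}\big)_{s,u}\,d\sigma\succeq\frac{(2n)^{-\alpha}}{2\alpha}I.$$

**Counting products.** Suppose $t$ products suffice. Apply Lemma 2.3 with $Z_0=\theta K$ and $\tau=\varepsilon\sqrt n/3$. Since $1/\gamma\le2+n\lambda\le3n$, we have $\theta^2\gamma\ge3/(n\kappa)$. Hence
$$\gamma^{t/n}\le\alpha n^{3/2}\kappa(2n)^\alpha\varepsilon\le\sqrt\varepsilon,$$
where the last step holds for large $C$ because $\alpha\le2+27n/\kappa$. Finally, $\gamma^{-1/2}\le1+\sqrt{n\lambda}\le(1+\sqrt{n/\kappa})^6$. Therefore
$$t\ge\frac{n\ell}{24\log(1+\sqrt{n/\kappa})}.\qquad\blacksquare$$

### 3.2 The proof of Theorem 3.2

**Large arcs.** Let $n>\kappa$ and $v=T_gx^\dagger-x^\dagger$. Then $AT_g^jv=0$ for $-r\le j<r$, so
$$\mu\|v\|^2\le\frac1n\|AT_g^rv\|^2\le\frac Ln\|v\|^2.$$
This forces $v=0$. On the fixed subspace of $G$ we have $F_P=f$, so Lemma 2.2 with one block gives $O(\sqrt\kappa\,\ell)$.

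For the lower bound, take the trivial action, $A=I-\gamma U$, $b=e_1$ and $\theta=2/\sqrt\kappa$. Then $L=4$ and $\mu=\theta^2$. Lemma 2.3 gives $\gamma^t\le2\sqrt\kappa\,\varepsilon\le\sqrt\varepsilon$, so $t\ge\sqrt\kappa\,\ell/8$.

**Small arcs.** Let $n\le\kappa/72$. Lemma 2.2 gives the upper bound.

For the lower bound, identify $G$ with $\mathbb Z_N$ and put
$$S=\{-r,\dots,r\},\qquad E=\{n,\dots,N-n\},\qquad\theta=\sqrt{18n/\kappa}\le\tfrac12.$$
Then $E+S$ is the complement of $S$. Let $G$ shift functions $x:\mathbb Z_N\to\mathbb R^D$ and $z:\mathbb Z_N\to\mathbb R^n$. Define $A$ and $b$ by the equations
$$(I-\gamma U)x(0)-\theta z(0)=0,\qquad x(u)=0,\qquad z_i(i)=1,\qquad z_i(i+u)=0,$$
for $u\in E$ and $0\le i<n$.

The translates of these equations by $S$ have a common solution. In it, $z_i$ is the indicator of $S+i$, and $x(u)=\theta(I-\gamma U)^{-1}z(u)$ on $S$, with $x=0$ elsewhere. So the instance belongs to the class defining $Q_0$.

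The translates sample every coordinate of $z$, every $x(u)$ with $u\notin S$, and every residual $(I-\gamma U)x(u)-\theta z(u)$ with $u\in S$. By (3), condition (1) holds with $L=6$ and $\mu=\theta^2/(3n)$. Again $\|b\|=\sqrt n$, and each product needs one product with $U$ or $U^T$.

The matrix $(z_i(u))_{0\le i<n,\,u\in S}$ is triangular with unit diagonal. Lemma 2.3 gives $\varepsilon\sqrt{n/6}>\frac14\theta^2\gamma^{1+t/n}$. Hence $\gamma^{t/n}\le\kappa\varepsilon\le\sqrt\varepsilon$, and $t\ge n\ell/(4\theta)=\Omega(\sqrt{n\kappa}\,\ell)$. $\blacksquare$

### 3.3 The proof of Theorem 3.3

**Part (a).** Rescale so that $L=\|b\|=1$, and take $\mu=1/\kappa$. Write $T=T_g$. We show that $x_P$ is almost band-limited along the orbit. On band-limited vectors, a sparse subgrid can replace the window.

*Step 1: analyticity.* We claim that for every $k\ge1$,
$$\|(T-I)^kx_P\|\le30\sqrt\kappa\;k!\,r^{-k}. \tag{4}$$
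The argument preserves coercivity under a complex perturbation, an idea familiar from parametric elliptic equations (Cohen et al., 2011). Here the parameter is the position of the window. For $|\operatorname{Im}\zeta|<\pi r/2$, define the analytic functions
$$H(\zeta)=\sum_{j\in\mathbb Z}p(j+\zeta)T^{-j}A^TAT^j,\qquad y(\zeta)=\sum_{j\in\mathbb Z}p(j+\zeta)T^{-j}A^Tb.$$
Reindexing gives $H(\zeta+1)=TH(\zeta)T^{-1}$ and $y(\zeta+1)=Ty(\zeta)$.

For real $u,v$ with $|v|\le1$, we have $\cosh u\cos v\le|\cosh(u+iv)|\le\cosh u$. Hence
$$\operatorname{Re}\operatorname{sech}(u+iv)\ge\tfrac12\operatorname{sech}u,\qquad|\operatorname{sech}(u+iv)|\le2\operatorname{sech}u.$$
Also $|(\log p)'|\le1$ on the real line. So for $0\le\operatorname{Re}\zeta\le1$ and $|\operatorname{Im}\zeta|\le r$,
$$\operatorname{Re}p(j+\zeta)\ge\frac{p(j)}{2e},\qquad|p(j+\zeta)|\le2e\,p(j).$$
It follows that $\operatorname{Re}\xi^*H(\zeta)\xi\ge\xi^*H_P\xi/(2e)$ for all $\xi\in\mathbb C^d$, so $H(\zeta)$ is invertible. For $\xi=x(\zeta):=H(\zeta)^{-1}y(\zeta)$, Cauchy–Schwarz gives
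$$\frac{\xi^*H_P\xi}{2e}\le|\xi^*y(\zeta)|\le2e\sum_jp(j)\|AT^j\xi\|\le2e\,(\xi^*H_P\xi)^{1/2}.$$
Thus $\|x(\zeta)\|\le4e^2\sqrt\kappa\le30\sqrt\kappa$.

The relation $x(\zeta+1)=Tx(\zeta)$ extends analyticity and this bound to the whole strip $|\operatorname{Im}\zeta|\le r$. Since $x(0)=x_P$, it also gives
$$(T-I)^kx_P=\int_{[0,1]^k}x^{(k)}(s_1+\dots+s_k)\,ds.$$
Cauchy's estimate now proves (4).

*Step 2: a low-pass subspace.* Set $k=\lceil\log(5000\kappa^2/\varepsilon^2)\rceil=\Theta(\ell)$.

- If $r<3k$, let $V=\mathbb R^d$ and $q=1$.
- Otherwise, let $V$ be the sum of the eigenspaces of $(T-I)^T(T-I)$ with eigenvalue at most $(ek/r)^2$, and let $q=\lfloor r/(3k)\rfloor$.

In both cases $V$ is $T$-invariant, does not depend on $A$, and $r/q\le\min\{r,6k\}=O(\nu)$. Let $\Pi$ be the orthogonal projection onto $V$. By (4) and $k!\le k^k$,
$$\|x_P-\Pi x_P\|\le30\sqrt\kappa\,e^{-k}. \tag{5}$$

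*Step 3: thinning the window.* For $x\in V$, put
$$\tilde F(x)=\sum_{|qj|\le kr}q\,p(qj)\,f(T^{qj}x).$$
We claim that
$$|\tilde F(x)-F_P(x)|\le9e^{-k}(1+\|x\|^2). \tag{6}$$
Since $p(s)\le(2/r)e^{-|s|/r}$, the weights with $|qj|>kr$ total at most $8e^{-k}$. Also $f(T^jx)\le1+\|x\|^2$. This proves (6) when $r<3k$.

When $r\ge3k$, we can write $T|_V=e^\Lambda$ with $\Lambda$ real skew-symmetric and $\|\Lambda\|\le\pi ek/(2r)$. Define
$$\psi(\zeta)=\tfrac12p(\zeta)\,(Ae^{\zeta\Lambda}x-b)^T(Ae^{\zeta\Lambda}x-b).$$
Since $2r\|\Lambda\|\le9k$, Lemma 2.1(a) applies with $M=2\pi e^{9k}(1+\|x\|^2)$. The infinite trapezoidal sums with steps $1$ and $q$ therefore differ by at most
$$\frac{4M}{e^{6\pi k}-1}\le e^{-k}(1+\|x\|^2).$$
The sum with step $1$ is $F_P(x)$. Adding the truncation error proves (6).

*Step 4: solving the thinned problem.* Letting $\|x\|\to\infty$ in (6) shows that $\tilde F$ is $(\mu/2)$-strongly convex on $V$. As $\tilde F(0)\le1$, its minimizer $\tilde x$ satisfies $\|\tilde x\|^2\le4\kappa$. Likewise $\|x_P\|^2\le\kappa$. Using (6) twice and then (5),
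$$F_P(\tilde x)\le F_P(\Pi x_P)+63\kappa e^{-k}\le F_P(x_P)+513\kappa e^{-k}.$$
Hence $\|\tilde x-x_P\|^2\le1026\kappa^2e^{-k}\le\varepsilon^2/4$.

Apply Lemma 2.2 to $\tilde F$ on $V$, to accuracy $\varepsilon/2$. The data vector has norm at most $\sqrt2$. There are $O(kr/q)$ blocks, with $L_j=qp(qj)$ and
$$\sum_j\sqrt{L_j}\le\sqrt{2q/r}\sum_{j\in\mathbb Z}e^{-q|j|/(2r)}\le8\sqrt{r/q}.$$
Thus $\Sigma=O(\nu\ell+\sqrt{\nu\kappa})$, which proves (a).

**Part (b).** We build a chain that carries the data to $n$ separated frequencies while shrinking it only by $e^{-O(n)}$. Put
$$n=\max\{1,\lfloor\nu/2400\rfloor\},\qquad\theta=\sqrt{600n/\kappa}\le\tfrac12.$$
Since $N\ge26r$, some multiple $\omega$ of $2\pi/N$ lies in $[1/(8r),1/(4r)]$. Let $\chi=e^{i\omega}$ and $\rho=\mathbb E\chi^J$. By (2), $|\rho|\ge1-\omega^2\mathbb EJ^2/2\ge1/2$.

*The hard instance.* The unknowns are $z_1,\dots,z_{64n}\in\mathbb C$ and $x_1,\dots,x_n\in\mathbb C^D$, regarded as real vectors. The generator $g$ multiplies $z_a$ by $\chi^a$ and $x_a$ by $\chi^{64a}$. With the constant $z_0=2$, define
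$$2f=\sum_{a=1}^{64n}\Big|z_a-\frac{z_{a-1}}2\Big|^2+\frac1n\Big\|\sum_{a=1}^nv_a\Big\|^2,\qquad v_a=(I-\gamma U)x_a-\theta z_{64a}e_a.$$
Then $\|b\|=1$. The quadratic part of the first sum lies between $\frac14\|z\|^2$ and $\frac94\|z\|^2$, so by (3) we may take $L=8$. Each product needs two real products with $U$ or $U^T$.

*Conditioning.* We use the classical Fejér-kernel argument. By (2), $\Pr(J=j)\ge\frac1{10r}\big(1-\frac{|j|}{r+1}\big)_+$. The kernel
$$\sum_j\Big(1-\frac{|j|}{r+1}\Big)_+e^{ij\phi}$$
is nonnegative, equals $r+1$ at $\phi=0$, and is at most $\pi^2/(r\phi^2)$ for $0<|\phi|\le\pi$.

For distinct $a,a'\le n$ we have $8|a-a'|/r\le64|a-a'|\omega\le\pi$. The off-diagonal entries in each row of the kernel's Gram matrix therefore total at most $\pi^4r/192<0.6r$. Hence
$$\mathbb E\Big\|\sum_a\chi^{64aJ}v_a\Big\|^2\ge\frac1{25}\sum_a\|v_a\|^2.$$
By (3), condition (1) holds with $\mu=\theta^2/(75n)=8/\kappa$.

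*The minimizer.* At the minimizer every $v_a$ vanishes, and $z$ minimizes the averaged first sum, which does not involve $U$. In the variables $u_a=(\rho/|\rho|)^az_a$, that sum is
$$\sum_{a=1}^{64n}\Big(|u_a|^2+\tfrac14|u_{a-1}|^2-|\rho|\operatorname{Re}(u_a\bar u_{a-1})\Big).$$
Replacing each $u_a$ by $|u_a|$ cannot increase it, so uniqueness gives $u_a\ge0$. Stationarity gives $\frac52u_a\ge|\rho|u_{a-1}$. Thus $u_a\ge5^{-a}$.

*Counting products.* Up to a known phase, $x_a$ equals $\theta u_{64a}(I-\gamma U)^{-1}e_a$. Remove these phases from the output and take real parts. If $t$ products suffice, Lemma 2.3 with $Z_0=\theta\operatorname{diag}(u_{64a})$ gives
$$\varepsilon/\sqrt8>\tfrac14\theta^2\gamma^{1+2t/n}5^{-64n}.$$
Hence $\gamma^{2t/n}\le\kappa5^{64n}\varepsilon\le\sqrt\varepsilon$. The last step uses $n\le1+\ell/2400$ and $\ell\ge40\log\kappa>300$. We conclude that $t\ge n\ell/(8\theta)=\Omega(\sqrt{\nu\kappa}\,\ell)$. $\blacksquare$

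### 3.4 The proofs of Lemmas 2.2 and 2.3

**Proof of Lemma 2.2.** Let $M=I+BB^T/\mu$. For a centre $x$, the function
$$\Phi(y)=\tfrac12y^TMy-y^T(Bx-c)$$
has minimizer $y_x=M^{-1}(Bx-c)$ and block smoothness constants $\Lambda_i=1+L_i/\mu$.

*Inner loop.* Start from a point $y$, with $v=y$ and $\beta=0$. In each step, choose $a>0$ with $\Sigma^2a^2=\beta+a=:\beta^+$, and put $u=(\beta y+av)/\beta^+$. Draw block $i$ with probability $\pi_i=\sqrt{\Lambda_i}/\Sigma$, and set
$$y^+=u-\nabla_i\Phi(u)/\Lambda_i,\qquad v^+=v-a\nabla_i\Phi(u)/\pi_i.$$
If $B^Ty$ and $B^Tv$ are stored, a step costs two block products. With $\Gamma=\sum_i\|\nabla_i\Phi(u)\|^2/\pi_i$, we have
$$\mathbb E\Phi(y^+)\le\Phi(u)-\frac{\Gamma}{2\Sigma^2},$$
$$\mathbb E\|v^+-y_x\|^2=\|v-y_x\|^2-2\langle\nabla\Phi(u),\,a(u-y_x)+\beta(u-y)\rangle+a^2\Gamma.$$
By convexity, $\beta\|y-y_x\|_M^2+\|v-y_x\|^2$ does not increase in expectation. After $j$ steps, $\beta\ge j^2/(4\Sigma^2)$. Since $M\succeq I$, running $\lceil40\Sigma\rceil$ steps reduces $\|y-y_x\|_M$ by a factor of $20$ in expectation.

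*Outer loop.* Start from $x=0$ and $y=0$. After each inner loop, keep $y$ and replace $x$ by $x-B^Ty/\mu$. Let $x^*$ be the least-squares solution. Then
$$x-B^Ty_x/\mu-x^*=\mu(\mu I+B^TB)^{-1}(x-x^*),$$
$$\|B^Ty\|\le\sqrt\mu\,\|y\|_M,\qquad\|y_x-y_{x'}\|_M\le\sqrt\mu\,\|x-x'\|.$$
Put $E_1=\mathbb E\|x-x^*\|$ and $E_2=\mathbb E\|y-y_x\|_M/\sqrt\mu$. One outer step gives
$$E_1^+\le\frac{E_1}2+\frac{E_2}{20},\qquad E_2^+\le\frac{E_2}{20}+E_1+E_1^+.$$
So $E_1+E_2/6$ contracts by $3/4$. Initially $E_1,E_2\le\|c\|/\sqrt\mu$, and Markov's inequality finishes the proof. $\blacksquare$

**Proof of Lemma 2.3.** Draw $U$ from Haar measure and fix the method's random seed. We may assume that it makes exactly $t$ queries, each orthogonalized against the directions already known. The transcript then consists of orthonormal families $(u_s)$ and $(v_s)$ with $Uu_s=v_s$. A forward query chooses $u_s$, and a transpose query chooses $v_s$.

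Put $W_s=\sum_{i\le s}v_iu_i^T$. By Haar invariance, given the first $s$ pairs, $U-W_s$ is a uniformly random isometry between the orthogonal complements of the two families. So each answer is uniform on the unit sphere of a subspace of dimension at least $D-t$.

Project each answer onto the span of the columns of $Z$, all earlier vectors and the current query. By Markov's inequality, with probability at least $0.9$ all these projections have norm at most
$$\delta=\sqrt{10t(n+2t)/(D-t)}.$$
Work on this event, which is determined by the transcript. Constants in $O(\delta)$ may depend on $\gamma,n,t,Z_0$, but not on $D$ or the method.

Define
$$X_s=(I-\gamma W_s)^{-1}Z,\qquad R_s=\Big(I-\sum_{i\le s}u_iu_i^T\Big)X_s,\qquad a_s=X_{s-1}^Tu_s=R_{s-1}^Tu_s.$$
The columns of $X_s$ lie in the span of $Z,v_1,\dots,v_s$, and $\|X_s\|\le\|Z\|/(1-\gamma)$. The resolvent identity gives
$$X_s-X_{s-1}=\gamma(I-\gamma W_s)^{-1}v_sa_s^T.$$
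For a forward query, $v_s$ is orthogonal up to $O(\delta)$ to $u_1,\dots,u_s$ and to the columns of $R_{s-1}$. For a transpose query, $a_s=O(\delta)$. In either case,
$$R_s=(I-u_su_s^T)R_{s-1}+\gamma v_sa_s^T+O(\delta),$$
$$R_s^TR_s=R_{s-1}^T\big(I-(1-\gamma^2)u_su_s^T\big)R_{s-1}+O(\delta).$$
The rank-one determinant formula gives
$$\det(R_s^TR_s)\ge\gamma^2\det(R_{s-1}^TR_{s-1})-O(\delta).$$
For large $D$, it follows that $\|R_t\|_F>\frac12\gamma^{t/n}|\det Z_0|^{1/n}$.

Let $\tilde U=U-W_t$. Given the transcript, its law is invariant under a change of sign. Put $U_\pm=W_t\pm\tilde U$ and $X_\pm=(I-\gamma U_\pm)^{-1}Z$. Then
$$(I-\gamma U_+)(X_+-X_-)=2\gamma\tilde UX_-,\qquad X_t=X_-+\gamma(I-\gamma W_t)^{-1}\tilde UX_-.$$
Since $\|R_t\|_F=\|\tilde UX_t\|_F$, these identities give
$$\|X_+-X_-\|_F\ge\gamma\|\tilde UX_-\|_F\ge\gamma(1-\gamma)\|R_t\|_F.$$
If $\tau$ violated the claimed bound, no output could be within $\tau$ of both $X_+$ and $X_-$. The success probability would then be at most $0.1+0.5<2/3$. $\blacksquare$

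## 4. Verification in closed form

We report no experiments, but the effect of tapering can be checked by hand on an inpainting problem. Let $\mathbb Z_N$ act by shifts, with $Ax=(x(0),x(1))$ and $b=(1,-1)$. Then
$$x_P(u)=\frac{P(u)-P(u-1)}{P(u)+P(u-1)}.$$
For the arc of radius $r$ with $N=2r+2$, this equals $1$ at $u=-r$, equals $-1$ at $u=r+1$, and vanishes elsewhere. The edges of the arc create one-pixel spikes, however wide the arc is.

For the sech window, letting $N\to\infty$ gives
$$x_P(u)\longrightarrow-\tanh\Big(\frac1{2r}\Big)\tanh\Big(\frac{u-1/2}r\Big).$$
This profile is analytic for $|\operatorname{Im}u|<\pi r/2$, in agreement with Step 1 of Section 3.3.

## 5. Conclusion

Group averaging is usually studied for its statistical effect (Chen et al., 2020). We have determined its optimization cost for uniform sampling and for the best taper. A uniform subset saves work only through its stabilizer. A sech window keeps the conditioning and the bias bound of an arc up to constants, and admits a cost bound that does not grow with its width.

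Our lower bounds are worst-case over operators, actions and dimensions, so they do not describe a particular CT geometry. The analyticity argument uses linear normal equations and does not cover active constraints. We also leave open non-normal stabilizers in Theorem 3.1 and the range $\kappa/72<n\le\kappa$ in Theorem 3.2.
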